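# THE PRICE OF NOT KNOWING THE OPTIMAL TREATMENT RULE: SECOND-ORDER MINIMAX SEQUENTIAL DESIGN FOR ITS MEAN REWARD UNDER A LINEAR BLIP

Claude

*Autonomous unpublished manuscript*

A trial that knew the optimal treatment rule (TR) could apply it to all $n$ patients and estimate its mean reward with mean squared error $\Sigma/n$. This article determines what is lost when the TR must be learned during the same trial. We assume two treatments, a linear blip function that changes sign, covariates with a positive Lipschitz density on a convex body, and homoscedastic Gaussian noise. The baseline reward is unknown, and is either unrestricted or of Hölder smoothness below $3/2$.

Around any law with a Lipschitz baseline, the local minimax excess over $\Sigma/n$, among all sequential designs and all estimators, is of order $n^{-3/2}$. We find its exact constant. The same constant governs the estimation of the trial's own cumulative pseudo-regret, whose minimax error is of order $n^{1/4}$.

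We also find the exact constant under any regret budget $\rho\sqrt n$. It decreases with $\rho$ up to a threshold and is flat afterwards. Four batches suffice to attain these bounds.

*Key words and phrases.* Bandits, deficiency, optimal treatment rule, pseudo-regret, second-order efficiency.

## 1. Introduction

This article concerns the design of trials in precision medicine. A treatment rule (TR) chooses between two treatments on the basis of a patient's covariates. The optimal TR follows the sign of the blip function, which is the conditional effect of treatment. We wish to estimate its mean reward $\psi$.

Chambaz, Zheng and van der Laan [2] proposed a sequential design for this purpose. It follows the current estimate of the optimal TR, with two exceptions. Patients whose estimated blip lies in a *band* around zero are randomized, and every other patient receives the apparently inferior treatment with a small probability, the *floor*. Both the band and the floor have positive limits. Those authors compare their confidence intervals with the ones available to a trial run under the optimal TR itself (the grey curves of their Figure 1). They also treat the cumulative pseudo-regret of the trial as a quantity to be inferred, and deduce confidence bounds for it from those for $\psi$.

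We ask how close to that benchmark any trial can come. Let $\Sigma$ be the variance of the reward under the optimal TR, and call
$$\mathrm{Def}_n\equiv n^2E(\hat\psi-\psi)^2-n\Sigma$$
the *deficiency* of a design and an estimator. When it is $o(n)$, the ratio $\mathrm{Def}_n/\Sigma$ is, to first order, the number of additional patients needed to match the benchmark, as in [7].

Under the assumptions of Section 2.1, and for a baseline of smoothness below $3/2$, we prove that the local minimax deficiency is asymptotically
$$\sigma^3\sqrt{12\,\kappa\, n/q_{\max}}. \tag{1.1}$$
Here $\sigma^2$ is the noise variance, $q_{\max}$ is the largest absolute blip, and $\kappa$ describes the decision boundary. With one covariate, $\kappa$ is the density of the blip at zero. The proof reverses the order of inference in [2]. We show that the minimax deficiency equals, to leading order, the minimax squared error with which a trial can estimate its own regret, and we solve the latter problem.

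A heuristic explains the rate. Take a band of width $h$ and a floor of order $h^2$, so that each costs a regret of order $nh^2$. The band locates the decision boundary to within $(nh)^{-1/2}$. The regret is quadratic in that location, with curvature of order $n$, which leaves a variance of order $h^{-2}$. The regret is also proportional to the scale of the blip. The floor reveals this scale with relative error $(nh^2)^{-1/2}$, which leaves a variance of order $nh^2$. The two variances balance at $h=n^{-1/4}$.

Thus a trial can treat its patients too well to estimate $\psi$ optimally, even though $\psi$ is the reward of treating them perfectly. Theorem 3.1 gives the exact trade-off.

Earlier results on the optimal mean reward under adaptive sampling are, to our knowledge, of first order. Central limit theorems that allow vanishing exploration are proved in [3, 13] for linear models of both arms, and in [15] for a contrast of mean rewards, without uniqueness of the optimal TR. The maximum of a regression function is estimated at rate $n^{-1/2}$ by a two-stage design in [1]. Sharp second-order constants are known in semiparametric problems with no design to choose [4, 6].

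The closest second-order result for sequential designs is that of Li and Simchi-Levi [10]. They obtain minimax rates, up to logarithms, for linear functionals under positivity. Here the functional is nonlinear, the benchmark design violates positivity, and we obtain the constant. Known trade-offs between regret and the estimation of treatment *differences* [14] already appear at first order, whereas ours is invisible there.

Several tools are borrowed. The form of the randomization comes from [2], and is related to tie-breaker designs [11]. The blip is fitted by regression on the centered treatment [9, 12]. Late assignments are used to correct the average of earlier ones, as they are in [16] for a different target. The lower bound uses the integration by parts behind the van Trees inequality [5] and a Gaussian variance inequality of the kind studied in [8].

**Organization.** Section 2 introduces the model, the design and the estimator. Section 3 states the results, comments on their assumptions and works out an example. Section 4 is a discussion. Proofs are in Appendix A and technical lemmas in Appendix B.

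## 2. Targeting the mean reward through the regret

### 2.1. Statistical setting

Let $\mathcal W\subset\mathbb R^d$ be compact and convex, with nonempty interior. For $w\in\mathbb R^d$ and $\vartheta\in\mathbb R^{d+1}$, write
$$x\equiv(1,w),\qquad q_\vartheta(w)\equiv\vartheta^\top x,\qquad r_\vartheta\equiv\mathbf 1\{q_\vartheta\ge0\}.$$
Let $\Theta$ be the open set of those $\vartheta$ for which $q_\vartheta$ takes both positive and negative values on $\mathcal W$.

We observe $\mathbf O_n\equiv(W_i,A_i,Y_i)_{i\le n}$ and set $X_i\equiv(1,W_i)$. A *design* draws $A_i\in\{0,1\}$ with a probability that is an arbitrary measurable function of $\mathbf O_{i-1}$ and $W_i$, possibly depending on $n$. We assume the following throughout.

**A1.** The $W_i$ are i.i.d., with a density $p$ that is positive and Lipschitz on $\mathcal W$.

**A2.** $Y_i=b(W_i)+A_iq_\theta(W_i)+\varepsilon_i$, where the baseline $b$ is bounded and measurable and $\theta\in\Theta$.

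**A3.** The $\varepsilon_i$ are i.i.d. $N(0,\sigma^2)$, with $\sigma>0$, and are independent of the covariates and of the randomization device.

The unknown is $Q\equiv(p,b,\theta)$, and the optimal TR is $r_\theta$. Define
$$m\equiv b+r_\theta q_\theta,\qquad \psi\equiv E\,m(W),\qquad \Sigma\equiv\operatorname{Var}m(W)+\sigma^2 .$$
The cumulative pseudo-regret is $R_n\equiv R_n(\theta)$, where
$$R_n(\vartheta)\equiv\sum_{i=1}^n\big(r_\vartheta(W_i)-A_i\big)q_\vartheta(W_i).$$

Every estimator of $\psi$ can be written as
$$\hat\psi=\frac1n\Big(\sum_{i=1}^nY_i+\hat R\Big) \tag{2.1}$$
for some statistic $\hat R$. With $S_i\equiv m(W_i)-\psi+\varepsilon_i$, we then have
$$n(\hat\psi-\psi)=S+T,\qquad S\equiv\sum_{i=1}^nS_i,\qquad T\equiv\hat R-R_n .$$
Since $ES^2=n\Sigma$ under every design,
$$\mathrm{Def}_n=ET^2+2E(ST). \tag{2.2}$$

### 2.2. Sampling scheme and estimator

Let $G:\mathbb R\to[0,1]$ be nondecreasing and Lipschitz, with $G(y)+G(-y)=1$ and $G(1)=1$. The *linear ramp* is the choice $G(y)=(1+y)/2$ on $[-1,1]$.

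A *tuning* consists of a bounded function $\mu$, which is a guess for $m$, and two positive Lipschitz functions $\xi$ and $t$ on $\mathcal W$. Define the stochastic TR
$$g_{\vartheta,h}\equiv h^2t+(1-2h^2t)\,G\Big(\frac{q_\vartheta}{h\xi}\Big).$$
It has band $h\xi$ and floor $h^2t$. Constant $\xi,t$ and a cubic $G$ give the randomization function of [2].

The patients are divided into four consecutive batches $I_1,\dots,I_4$.

| Batch | Size | Probability $g_i$ that $A_i=1$ |
|---|---|---|
| 1 | $N_1=\lceil n^{2/5}\rceil$ | $1/2$ |
| 2 | $N_2=\lceil n^{4/5}\rceil$ | $g_{\hat\theta_1,h_2}(W_i)$, with $h_2=n^{-1/5}$ |
| 3 | $N_3=n-N_1-N_2-N_4$ | $g_{\hat\theta_2,h_3}(W_i)$, with $h_3=n^{-1/4}$ |
| 4 | $N_4=\lceil n/\log n\rceil$ | $r_{\vartheta_4}(W_i)$ |

For $j\le3$, with $\mu$ replaced by zero when $j=1$,
$$\hat\theta_j\in\arg\min_\vartheta\sum_{i\in I_j}\big(Y_i-\mu(W_i)-(A_i-g_i)q_\vartheta(W_i)\big)^2 .$$
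With $e\equiv\hat\theta_2/|\hat\theta_2|$ and $\hat e\equiv\hat\theta_3/|\hat\theta_3|$, the last batch uses
$$\vartheta_4\equiv e+\frac n{N_4}(\hat e-e).$$
This TR overshoots on purpose, so that the boundary used on average during the trial is close to the final estimate.

Let $\Pi\equiv I-ee^\top$, and define
$$\begin{aligned}
\hat M&\equiv\sum_{i\in I_3}(A_i-g_i)^2X_iX_i^\top,\\
\hat C&\equiv\hat M^{-1}\Big(\sum_{i\in I_3}(A_i-g_i)^2(Y_i-\mu(W_i))^2X_iX_i^\top\Big)\hat M^{-1},\\
\hat H&\equiv\frac1{2N_3h_3}\sum_{i\in I_3}\mathbf 1\{|q_{\hat\theta_2}(W_i)|\le h_3\}\,\Pi X_iX_i^\top\Pi .
\end{aligned}$$
Our estimator is (2.1) with
$$\hat R\equiv R_n(\hat\theta_3)+\hat B,\qquad \hat B\equiv\frac n2\operatorname{tr}(\hat H\hat C), \tag{2.3}$$
where $\hat R$ is truncated to $[-n,n]$. Any fixed convention may be used when an inverse or a direction is undefined.

## 3. Second-order asymptotics

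### 3.1. Notation

For $\vartheta\in\Theta$, let $\nu_\vartheta$ be the measure on $\{w\in\mathcal W:q_\vartheta(w)=0\}$ with density $p/|\nabla q_\vartheta|$ with respect to surface measure (counting measure if $d=1$). The total mass $\phi$ of $\nu\equiv\nu_\theta$ is the density of $q_\theta(W)$ at zero.

For measurable $\xi$ bounded away from $0$ and $\infty$, we view $M_\xi\equiv\nu(\xi\,xx^\top)$ as a positive definite operator on $\theta^\perp$. Set
$$\kappa\equiv\inf_\xi\ \nu(\xi^2)\operatorname{tr}\big[(M_1M_\xi^{-1})^2\big]. \tag{3.1}$$
The criterion is invariant under scaling of $\xi$. By approximation in $L^2(\nu)$, the infimum may be restricted to positive Lipschitz functions. The Cauchy–Schwarz inequality gives $\kappa>0$, and $\xi=1$ gives $\kappa\le d\phi$. If $d=1$, then $\kappa=\phi$.

Finally, let $q_{\max}\equiv\max_{\mathcal W}|q_\theta|$ and $\rho_*\equiv\frac\sigma2\sqrt{3\kappa q_{\max}}$, and define
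$$\mathfrak d(\rho)\equiv\frac{\sigma^2}{q_{\max}}\times\begin{cases}(\rho_*+\rho)^2/\rho,&0<\rho\le\rho_*,\\ 4\rho_*,&\rho_*\le\rho\le\infty.\end{cases} \tag{3.2}$$
This function is convex and nonincreasing, and $\mathfrak d(\infty)\sqrt n$ equals (1.1).

### 3.2. Minimax theorem

Let $\|\cdot\|_s$ be the Hölder norm of order $s$ on $\mathcal W$. For $s=0$ it is the supremum norm of measurable functions, and for $s=1$ the Lipschitz norm. Given $Q_0=(p_0,b_0,\theta_0)$ and a small $\eta>0$, set
$$\mathcal U_\eta\equiv\{Q:\ \|p-p_0\|_1\le\eta,\ \|b-b_0\|_s\le\eta,\ |\theta-\theta_0|\le\eta\},$$
$$\mathcal M_n(\eta,\rho)\equiv\inf\ \sup_{Q\in\mathcal U_\eta}\frac{\mathrm{Def}_n(Q)}{\sqrt n}.$$
The infimum is over all estimators and all designs such that $\sup_{\mathcal U_\eta}E_QR_n\le\rho\sqrt n$. The case $\rho=\infty$ is unconstrained.

**THEOREM 3.1.** *Suppose that A1–A3 hold, that $b_0$ is Lipschitz and that $0\le s<3/2$. For every $\rho\in(0,\infty]$,*
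$$\lim_{\eta\downarrow0}\liminf_{n\to\infty}\mathcal M_n(\eta,\rho)=\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathcal M_n(\eta,\rho)=\mathfrak d(\rho),$$
*where $\mathfrak d$ is evaluated at $Q_0$. The same holds if $\mathrm{Def}_n(Q)$ is replaced by $E_Q(\hat R-R_n)^2$.*

Every budget below $\rho_*\sqrt n$ therefore costs precision. Moreover, $\mathfrak d(\rho)\to\infty$ as $\rho\to0$. Hence a design whose regret is $o(\sqrt n)$ uniformly over $\mathcal U_\eta$ has a worst-case deficiency of larger order than $\sqrt n$, whatever the estimator.

### 3.3. Risk of the four-batch procedure

Let $i_G\equiv\int G(1-G)$, $c_G\equiv\int|y|G(-|y|)\,dy$ and $\sigma_\mu^2\equiv\sigma^2+\|m-\mu\|_0^2$. Define
$$\varrho\equiv c_G\,\nu(\xi^2)+E(t|q_\theta|),\qquad 
\mathcal D\equiv\frac{\sigma_\mu^2\varrho^2}{E(tq_\theta^2)}+\frac{\sigma_\mu^4}{2i_G^2}\operatorname{tr}\big[(M_1M_\xi^{-1})^2\big]. \tag{3.3}$$

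**THEOREM 3.2.** *Under A1–A3, the procedure of Section 2.2 satisfies*
$$ER_n=\sqrt n\,(\varrho+o(1)),\qquad \mathrm{Def}_n=E(\hat R-R_n)^2+o(\sqrt n)\le\sqrt n\,(\mathcal D+o(1)),$$
*with equality in the last step if $\mu=m$.*

*For each $L>1$, the remainders are uniform over the class where $\theta$ lies in a given compact subset of $\Theta$; $|m|,|\mu|\le L$; $\sigma,p,\xi,t$ take values in $[1/L,L]$; and $p,\xi,t$ are $L$-Lipschitz. The tuning may be chosen within this class from the data of batch 1, in which case $\varrho$ and $\mathcal D$ are replaced by their expectations.*

Every tuning thus achieves the rate $\sqrt n$, with no smoothness of $b$. When $b$ is Lipschitz, the best tuning can be learned.

**COROLLARY 3.1.** *Suppose that A1–A3 hold and that $1\le s<3/2$. There is one sequence of four-batch procedures, depending on neither $Q_0$ nor $\sigma$, such that for every $Q_0$ with Lipschitz $b_0$,*
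$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\ \sup_{Q\in\mathcal U_\eta}\frac{\mathrm{Def}_n(Q)}{\sqrt n}=\sigma^3\sqrt{12\kappa/q_{\max}} .$$

### 3.4. Commenting on the assumptions

Like Assumption A2 of [2], our A2 requires a correct model for the blip but none for the baseline. Our blip model is much narrower than theirs. Together, A1 and A2 imply that the law is nonexceptional and satisfies the margin condition with exponent one.

Assumption A3 replaces the bounded rewards of [2]. Normality is needed only for the lower bound. The proof of Theorem 3.2 uses only that the i.i.d. errors are centered and have moments of all orders.

The condition $s<3/2$ is also needed only for the lower bound. That proof perturbs the baseline by about $n^{-3/8}$ over distances of about $n^{-1/4}$.

### 3.5. An example

Let $W$ be uniform on $[-1,1]$ and $q_\theta(w)=\beta w$, with $\beta>0$. Then $\kappa=1/(2\beta)$. The minimax deficiency is $\sigma^3\sqrt{6n}/\beta$, and reaching it takes a regret budget of $\sigma\sqrt{3n/8}$.

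The optimal tuning, computed in Section A.3, uses the linear ramp. It spends half of the regret inside the band. It spends the other half near $w=\pm1$, on the patients for whom the choice of treatment matters most. If the floor is required to be constant, then (3.3) shows that $q_{\max}$ is replaced by $Eq_\theta^2/E|q_\theta|$, which multiplies the optimized $\mathcal D$ by $\sqrt{3/2}$.

The optimized $\mathcal D$ is proportional to $\sqrt{c_G}/i_G$. The linear ramp has $(i_G,c_G)=(1/3,1/6)$ and the cubic of [2] has $(9/35,1/10)$, so the cubic loses only about $0.4\%$.

## 4. Discussion

In the model A1–A3 with a rough baseline, learning the optimal TR costs the equivalent of order $\sqrt n$ patients in the estimation of its mean reward. This cost is the trial's uncertainty about its own regret. Within the family of randomization functions of [2], the optimal orders are $n^{-1/4}$ for the band and $n^{-1/2}$ for the floor.

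The results are asymptotic, and some remainders in the proof decay slowly. We make no claim about small trials, or about the second-order risk of the targeted minimum loss estimator of [2]. We have not treated baselines of smoothness $3/2$ or more, nonparametric blips, unequal variances or exceptional laws.

## Appendix A: Proofs

An event is *negligible* if its probability is $O(n^{-k})$ for every $k$. We write $Z\prec a_n$, or $Z=O_\prec(a_n)$, if $\{|Z|>n^\omega a_n\}$ is negligible for every $\omega>0$. For sums of conditionally independent variables, such bounds follow from Rosenthal's inequality. Negligible events can be discarded when taking expectations of variables with polynomially bounded moments, such as $S$, $T$ and $R_n$. The constant $C$ may change from line to line.

Set $\Gamma(\vartheta)\equiv E(r_\vartheta(W)X)$ and $H(\vartheta)\equiv\nu_\vartheta(xx^\top)$. Their properties are collected in Lemma B.1.

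### A.1. Proof of Theorem 3.2

Write $\bar\theta\equiv\theta/|\theta|$ and $H\equiv H(\theta)$, and let $\mathcal F_j$ be generated by the first $j$ batches. All bounds are uniform over the stated class. The tuning is used only after batch 1, so it may be $\mathcal F_1$-measurable.

*Step 1: One batch.* Clearly $\hat\theta_1-\theta\prec n^{-1/5}$. Fix $j\in\{2,3\}$ and condition on $\mathcal F_{j-1}$, with $\vartheta\equiv\hat\theta_{j-1}$ close to $\theta$. Write $N=N_j$, $h=h_j$, $g=g_{\vartheta,h}$, $e=\vartheta/|\vartheta|$ and $\Pi=I-ee^\top$. We have
$$r_\vartheta-g=\operatorname{sign}(q_\vartheta)\Big\{h^2t+(1-2h^2t)\,G\Big(-\frac{|q_\vartheta|}{h\xi}\Big)\Big\}.$$
By (B.1), whose leading term vanishes for an odd integrand,
$$E[(r_\vartheta-g)X]=O(h^2),\qquad E[(r_\vartheta-g)q_\theta]=h^2\{\varrho+O(h+|\vartheta-\theta|)\}. \tag{A.1}$$

Introduce
$$D\equiv\sqrt{Nh^2}\,ee^\top+\sqrt{Nh}\,\Pi,\qquad Z_i\equiv(A_i-g_i)D^{-1}X_i,$$
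$$\tilde\varepsilon_i\equiv\varepsilon_i+\{m-\mu-(r_\theta-g)q_\theta\}(W_i).$$
Since $Y_i-\mu(W_i)=(A_i-g_i)q_\theta(W_i)+\tilde\varepsilon_i$,
$$D(\hat\theta_j-\theta)=\hat J^{-1}U,\qquad \hat J\equiv\sum_{i\in I_j}Z_iZ_i^\top,\qquad U\equiv\sum_{i\in I_j}Z_i\tilde\varepsilon_i .$$
Randomization gives
$$E(Z_i\mid W_i,\varepsilon_i)=0. \tag{A.2}$$
By (B.1), the matrix $J\equiv E\hat J$ satisfies
$$e^\top Je=E(tq_e^2)+O(h),\qquad \Pi J\Pi=i_G\,\nu_\vartheta(\xi xx^\top)+O(h),\qquad \Pi Je=O(\sqrt h). \tag{A.3}$$
So $J$ and $J^{-1}$ are bounded. Because $|Z_i|\le C(Nh^2)^{-1/2}$, we obtain $\hat J-J\prec(Nh^2)^{-1/2}$ and $U\prec1$. Therefore
$$\hat\theta_j-\theta=ae+u,\qquad u\perp e,\qquad a\prec(Nh^2)^{-1/2},\qquad u\prec(Nh)^{-1/2}.$$
Moreover, $\hat\theta_j$ has the same direction as
$$\bar\theta+\frac{u+a(e-\bar\theta)}{|\theta|+a}. \tag{A.4}$$

Apply this with $j=2$ and then with $j=3$. From now on the notation of this step refers to batch 3, so that $h=n^{-1/4}$. With $\delta\equiv\hat\theta_3-\theta=ae+u$,
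$$\hat\theta_2-\theta\prec n^{-1/5},\quad |e-\bar\theta|+|\vartheta_4-\bar\theta|\prec n^{-3/10},\quad a\prec n^{-1/4},\quad |u|+|\hat e-\bar\theta|\prec n^{-3/8}. \tag{A.5}$$
In particular, we may assume that $|e-\bar\theta|\le h$. Then
$$|q_\theta|=O(h)\ \text{ on }\{|q_e|\le Ch\},\qquad |r_\theta-g|=O(h^2)\ \text{ elsewhere}. \tag{A.6}$$

*Step 2: A smooth approximation of $T$.* We ignore the truncation in (2.3), which Step 3 shows to be inactive outside a negligible event. Let
$$\Delta_j\equiv\sum_{i\in I_j}(r_\theta(W_i)-A_i)X_i,\qquad \lambda_\vartheta\equiv(r_\vartheta-r_\theta)q_\vartheta,\qquad \Phi(\vartheta)\equiv E\lambda_\vartheta(W).$$
Then $R_n=\theta^\top\sum_j\Delta_j$ and
$$R_n(\hat\theta_3)-R_n=\delta^\top\sum_{j=1}^4\Delta_j+\sum_{i=1}^n\lambda_{\hat\theta_3}(W_i).$$

The function $\lambda_\vartheta$ is positively homogeneous and Lipschitz in $\vartheta$. If $|\vartheta-\bar\theta|\le y$, it is $O(y)$ and vanishes outside a set of probability $O(y)$. A union bound over an $n^{-2}$-net of such $\vartheta$, with $y=n^{-3/8+\omega}$, gives
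$$\sum_{i=1}^n\lambda_{\hat\theta_3}(W_i)-n\Phi(\hat\theta_3)\prec(n\cdot n^{-9/8})^{1/2}=n^{-1/16}.$$

Given $\mathcal F_3$, the summands of $\delta^\top\Delta_4$ vanish outside a set of probability $O_\prec(n^{-3/10})$. On that set, $|q_\delta|\le|a||q_e|+C|u|\prec n^{-3/8}$. Their centered sum is thus $O_\prec(n^{7/20-3/8})$. Consequently
$$T=\tilde T+O_\prec(n^{-1/40}), \tag{A.7}$$
where
$$\tilde T\equiv\delta^\top\big\{\Delta_1+\Delta_2+\Delta_3+N_4[\Gamma(\theta)-\Gamma(\vartheta_4)]\big\}+n\Phi(\hat\theta_3)+\hat B .$$

*Step 3: The regret and the second moment of $T$.* Define the $\mathcal F_2$-measurable vectors $\vartheta_4^\circ\equiv e+(n/N_4)(\bar\theta-e)$ and
$$\Delta^\circ\equiv\Delta_1+\Delta_2+E(\Delta_3\mid\mathcal F_2)+N_4[\Gamma(\theta)-\Gamma(\vartheta_4^\circ)].$$
Since $H(\bar\theta)\theta=0$, we have $\theta^\top[\Gamma(\theta)-\Gamma(\vartheta)]=O(|\vartheta/|\vartheta|-\bar\theta|^2)$. Together with (A.1), this gives
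$$\Delta_1+\Delta_2\prec n^{3/5},\qquad \theta^\top(\Delta_1+\Delta_2)\prec n^{2/5}.$$
Next,
$$E(\Delta_3\mid\mathcal F_2)=N_3[\Gamma(\theta)-\Gamma(e)]+N_3E[(r_e-g)X].$$
When $\Gamma$ is expanded at $\bar\theta$, the linear terms from batches 3 and 4 nearly cancel, because
$$N_3(e-\bar\theta)+N_4(\vartheta_4^\circ-\bar\theta)=-(N_1+N_2)(e-\bar\theta)\prec n^{1/2}.$$
The quadratic remainders are $O_\prec(n^{2/5})$. Hence, outside a negligible event,
$$\Delta^\circ\prec n^{3/5},\qquad \theta^\top\Delta^\circ=\sqrt n\,(\varrho+o(1)),\qquad D^{-1}\Delta^\circ=n^{1/4}\Big(\frac{\varrho}{|\theta|}e+o(1)\Big). \tag{A.8}$$
The last relation uses $(e-\bar\theta)^\top\Delta^\circ\prec n^{3/10}$ and $3/5-3/8<1/4$.

By (A.6), the summands of $D^{-1}\Delta_3$ are $O(n^{-1/4})$ and have total variance $O(1)$. Thus
$$D^{-1}\{\Delta_3-E(\Delta_3\mid\mathcal F_2)\}\prec1 .$$
Also $\theta^\top\Delta_4\prec n^{2/5}$. So $R_n=\sqrt n(\varrho+o(1))$ outside a negligible event, which proves the first assertion.

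We turn to the quadratic terms. By homogeneity, $H(\bar\theta)(\hat e-\bar\theta)=(|\theta|/|\hat\theta_3|)H\delta$. Also $H\delta=H\{u+a(e-\bar\theta)\}$. The function $\Phi$ vanishes with its gradient at $\bar\theta$, and its Hessian is $H(\cdot)$. Taylor's formula and (A.5), where $1-\frac14-\frac3{10}-\frac38=\frac3{40}$, yield
$$\begin{aligned}
N_4\,\delta^\top[\Gamma(\vartheta_4^\circ)-\Gamma(\vartheta_4)]&=-n\,u^\top Hu+O_\prec(n^{3/40}),\\
n\Phi(\hat\theta_3)=n|\hat\theta_3|\Phi(\hat e)&=\tfrac n2\,u^\top Hu+O_\prec(n^{3/40}).
\end{aligned}$$

Let
$$\Xi\equiv J^{-1}U,\qquad V\equiv\operatorname{Cov}(\Xi\mid\mathcal F_2),\qquad H_n\equiv\frac n{2N_3h}\Pi H\Pi .$$
Then $D\delta=\Xi+O_\prec(n^{-1/4})$ and $\frac n2u^\top Hu=\Xi^\top H_n\Xi+O_\prec(1)$.

With $\hat\Omega\equiv\sum_{i\in I_3}Z_iZ_i^\top(Y_i-\mu(W_i))^2$, the correction in (2.3) is
$$\hat B=\frac n{2N_3h}\operatorname{tr}\big(\hat H\hat J^{-1}\hat\Omega\hat J^{-1}\big).$$
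Here $\hat H=\Pi H\Pi+O_\prec(n^{-1/5})$ by (B.1) and (A.5). The matrices $\hat J$ and $\hat\Omega$ are within $O_\prec(n^{-1/4})$ of their conditional means.

By (A.3), $|\Pi J^{-1}Z_i|\le C(N_3h)^{-1/2}|A_i-g_i|$. Given $(W_i,A_i)$, the mean of $(Y_i-\mu(W_i))^2-\tilde\varepsilon_i^2$ is $O(|q_\theta(W_i)|)$. Hence, by (A.6),
$$\Pi\{J^{-1}E(\hat\Omega\mid\mathcal F_2)J^{-1}-V\}\Pi=O\big(h^{-1}E[g(1-g)|q_\theta|]\big)=O(h).$$
So $\hat B=\operatorname{tr}(H_nV)+O_\prec(n^{1/20})$. Collecting terms,
$$T=(D^{-1}\Delta^\circ)^\top\Xi-\{\Xi^\top H_n\Xi-\operatorname{tr}(H_nV)\}+O_\prec(n^{3/40}). \tag{A.9}$$

Given $\mathcal F_2$, the two leading terms are centered, and the third and fourth cumulants of $\Xi$ are $O(n^{-1/4})$. The conditional second moment of the leading part is therefore
$$(D^{-1}\Delta^\circ)^\top V(D^{-1}\Delta^\circ)+2\operatorname{tr}[(H_nV)^2]+o(\sqrt n).$$
By (A.6), $E(\tilde\varepsilon_i^2\mid W_i,A_i)=\sigma^2+(m-\mu)^2(W_i)+O(h)$. Thus $V\preceq(\sigma_\mu^2+o(1))J^{-1}$, and $V=\sigma^2J^{-1}+o(1)$ if $\mu=m$. Substituting (A.3) and (A.8) gives $ET^2\le\sqrt n(\mathcal D+o(1))$, with equality if $\mu=m$.

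*Step 4: The cross term.* By (2.2), it remains to show that $E(ST)=o(\sqrt n)$. The Cauchy–Schwarz inequality alone gives only $O(n^{3/4})$. Write $S^{(j)}\equiv\sum_{i\in I_j}S_i$ and fix a small $\omega>0$.

By (A.9), $E(T\mid\mathcal F_2)$ has $L^2$-norm $O(n^{3/40+\omega})$. Hence
$$E[(S^{(1)}+S^{(2)})T]=O(n^{2/5+3/40+\omega})=o(\sqrt n).$$

Now condition on $\mathcal F_2$, outside a negligible event. Then $\tilde T$ is a function of
$$\mathbf z\equiv(U,\hat J,\hat\Omega,\hat H,n^{-3/8}D^{-1}\Delta_3)=\sum_{i\in I_3}\mathbf z_i,$$
which is a sum of i.i.d. vectors and satisfies $\mathbf z\prec1$. We claim that
$$N_3|E(S_i\mathbf z_i)|=O(1),\qquad N_3E(|S_i||\mathbf z_i|^2)=O(1). \tag{A.10}$$
For the component $U$, the first expectation vanishes by (A.2), and the second bound follows from $N_3E|Z_i|^2=O(1)$. For each of the other components, $N_3E(|S_i||\mathbf z_i|^k)=O(1)$ for $k=1,2$. In the case of $\Delta_3$ this follows from (A.6), since
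$$n\cdot n^{-3/8}(h\,n^{-3/8}+h^2n^{-1/4})=O(1).$$

Consider the region where $|\mathbf z|\le2n^\omega$ and $|\hat J-J|\le2c$, with $c$ so small that $\hat J^{-1}$ is bounded there. On this region, the norms $\|\cdot\|_*$ of Lemma B.2 obey the following bounds, up to factors $n^{C\omega}$.

- The norm of $\delta=D^{-1}\hat J^{-1}U$ is at most $n^{-1/4}$.
- By (A.4), the norm of $\hat e-\bar\theta$ is at most $n^{-3/8}$.
- By Lemma B.1, the norms of $\Gamma(\theta)-\Gamma(\vartheta_4)$ and of $\Phi(\hat e)$ are then at most $n^{-3/10}$ and $n^{-3/4}$.

The terms $\delta^\top(\Delta_1+\Delta_2)$, $\delta^\top\Delta_3$ and $N_4\delta^\top[\Gamma(\theta)-\Gamma(\vartheta_4)]$ of $\tilde T$ thus have norms at most $n^{7/20}$, $n^{3/8}$ and $n^{9/20}$. The terms $n\Phi(\hat\theta_3)$ and $\hat B$ have norms at most $n^{1/4}$.

Multiply $\tilde T$ by a smooth cutoff supported in the region and equal to one where $|\mathbf z|\le n^\omega$ and $|\hat J-J|\le c$. This gives a function $f$ with $\|f\|_*=O(n^{9/20+C\omega})$, such that $f(\mathbf z)=\tilde T$ outside a negligible event.

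Lemma B.2 and (A.10) give $E[S^{(3)}f(\mathbf z)]=o(\sqrt n)$. Independence gives $E[S^{(4)}f(\mathbf z)]=0$. By (A.7), replacing $f(\mathbf z)$ by $T$ changes these expectations by $O(n^{1/2-1/40+\omega})$. $\square$

### A.2. The lower bound in Theorem 3.1

Fix $\eta$ and any sequence of designs and estimators that meets the budget. Since Hölder norms are ordered up to constants, we may assume that $1<s<3/2$. Write $q_0,r_0,m_0$ for the functions attached to $Q_0$. In this section $\nu,M_\xi,H(\cdot),\kappa,q_{\max},\rho_*$ and $\mathfrak d$ also refer to $Q_0$.

Set $h\equiv n^{-1/4}$ and $\ell\equiv h/\log n$, and fix a large integer $K$. Constants denoted by $C$ do not depend on $K$.

*Step 1: The prior.* Split the boundary $\{w\in\mathcal W:q_0(w)=0\}$, up to a $\nu$-null set, into finitely many convex pieces of positive measure and of diameter at most $K^{-2}$. Split $[-K,K]$ into $2K^3$ intervals of length $K^{-2}$.

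Each pair of a piece and an interval defines a *cell*. It consists of the $w\in\mathbb R^d$ whose orthogonal projection on $\{q_0=0\}$ lies in the piece, and for which $q_0(w)/h$ lies in the interval. Under $p_0$, a cell has probability $hK^{-2}\nu(\text{piece})(1+o(1))$. The cells cover the band $\{|q_0|\le Kh\}$ up to a set of probability $o(h)$.

Convolve $r_0$ and the indicators of the cells with a smooth probability kernel rescaled to radius $\ell$. Call the results $\chi$ and $\varphi_j$. They differ from the original indicators only on a set of probability $O(\ell)=o(h)$.

Draw independent centered Gaussian variables as follows. The scalars $c,\tau,v$ have variance $n^{-2/5}$. The coordinates of $u\in\theta_0^\perp$ and of $\gamma=(\gamma_j)$ have variance $n^{-3/4}\log^2n$. Set
$$\theta=(1+v)\theta_0+u,\qquad p\propto p_0\exp(\tau m_0),\qquad b=b_0+c-\chi\,q_{\theta-\theta_0}+\sum_j\gamma_j\varphi_j .$$
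Then
$$\|b-b_0\|_s=O\big(|c|+|v|\ell^{1-s}+(|u|+|\gamma|)\ell^{-s}\big)\prec n^{-1/5+(s-1)/4}+n^{-3/8+s/4}.$$
Both exponents are negative. As $m_0$ is Lipschitz, we also have $\|p-p_0\|_1\prec n^{-1/5}$. So $\{Q\notin\mathcal U_\eta\}$ is negligible.

Let $\mathbb E$ and $\|\cdot\|_{L^2}$ refer to the joint law of the parameters and the data. Truncating the estimator to the range of its target over $\mathcal U_\eta$ does not increase the risk there. After this truncation, the maximal risk over $\mathcal U_\eta$ is at least the prior average minus $o(1)$.

*Step 2: Reduction to estimating the regret.* The design contributes to the likelihood a factor free of the parameters. The scores for $c$ and $\tau$ are therefore $\sum_i\varepsilon_i/\sigma^2$ and $\sum_i\{m_0(W_i)-\int m_0p\}$. The derivative of a log posterior density has posterior mean zero, so
$$\mathbb E\Big[\sum_i\Big\{\varepsilon_i+m_0(W_i)-\int m_0p\Big\}\ \Big|\ \mathbf O_n,\theta\Big]=n^{2/5}\,\mathbb E[\sigma^2c+\tau\mid\mathbf O_n,\theta].$$
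The right side has norm $O(n^{1/5})$. Moreover,
$$m-m_0-c=(r_\theta-r_0)q_\theta+(r_0-\chi)q_{\theta-\theta_0}+\sum_j\gamma_j\varphi_j$$
has supremum norm $O_\prec(n^{-3/8})$. Its centered sum over the $W_i$ has norm $O(n^{1/8+\omega})$. Hence
$$\|\mathbb E(S\mid\mathbf O_n,\theta)\|_{L^2}=O(n^{1/5}).$$
Since $T$ is a function of $(\mathbf O_n,\theta)$, (2.2) gives
$$\mathbb E\,\mathrm{Def}_n\ge\|T\|_{L^2}^2-O(n^{1/5})\|T\|_{L^2}. \tag{A.11}$$
As $n^{1/5}=o(n^{1/4})$, both lower bounds of the theorem will follow from a lower bound on $\mathbb ET^2$.

*Step 3: The posterior variance.* Define the convex Lipschitz function
$$F(\theta)\equiv n\int(r_\theta-r_0)q_\theta\,p_0+\sum_{i=1}^n(r_0(W_i)-A_i)q_\theta(W_i).$$
Outside a negligible event, the difference $R_n-F(\theta)$ has, given the parameters, mean $O(n|\tau||u|^2)$ and variance $O(n|u|^3)$. Its norm is thus $o(n^{1/4})$. With $\mathcal G\equiv\sigma(\mathbf O_n,c,\tau)$, it follows that
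$$\|T\|_{L^2}\ge\{\mathbb E\operatorname{Var}(F(\theta)\mid\mathcal G)\}^{1/2}-o(n^{1/4}). \tag{A.12}$$

Given $\mathcal G$, the likelihood of $(v,u,\gamma)$ is that of a Gaussian linear model, whatever the design. So $(v,u)$ is conditionally Gaussian. Its precision matrix $\mathcal I$ has the quadratic form
$$\min_\gamma\Big\{n^{2/5}v^2+\frac{n^{3/4}(|u|^2+|\gamma|^2)}{\log^2n}+\frac1{\sigma^2}\sum_i\Big[(A_i-\chi)(vq_0+q_u)+\sum_j\gamma_j\varphi_j\Big]^2(W_i)\Big\}. \tag{A.13}$$

Write $\hat\rho\equiv R_n(\theta_0)/\sqrt n=\rho_1+\rho_2$, where $\rho_1$ comes from the patients inside the band and $\rho_2$ from the others. Near $\theta_0$, we have $\partial_vF=\sqrt n\hat\rho+O(n|u|^2)$, and the Hessian of $F$ is $nH(\theta)$. By Markov's inequality, the posterior mass of any neighborhood of $\theta_0$ tends to one in probability. Lemma B.3 gives
$$\operatorname{Var}(F(\theta)\mid\mathcal G)\ge\frac{n(\hat\rho+o_P(1))^2}{\mathcal I_{vv}}+\frac{n^2(1-o_P(1))}2\operatorname{tr}\big[(M_1\mathcal I_{uu}^{-1})^2\big]. \tag{A.14}$$

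*Step 4: Bounding the information by the regret.* Take $\gamma=0$ in (A.13). The $O_P(n^{3/4})$ patients in the band contribute $O_P(n^{1/4})$ to $\mathcal I_{vv}$. Therefore
$$\sigma^2\mathcal I_{vv}\le\sqrt n\,\{q_{\max}\rho_2+o_P(1)\}. \tag{A.15}$$

To bound $\mathcal I_{uu}$, suppose that $\hat\rho\le5\rho_*$. For $w$ on the boundary and $|y|\le K$, let $\pi(w,y)$ be the proportion of patients with $A_i\ne r_0(W_i)$ in the corresponding cell. Set
$$\hat\xi(w)\equiv3\int_{-K}^K\pi(1-\pi)(w,y)\,dy .$$
In (A.13) with $v=0$, choose $-\gamma_j$ to be the average of $A_i-r_0(W_i)$ over cell $j$, multiplied by the value of $q_u$ at a point of its piece. The contributions to the sum of squares are as follows.

- A cell containing $n_j$ patients contributes at most $n_j\{\pi(1-\pi)q_u^2+CK^{-2}|u|^2\}$, if the smoothing is ignored.
- The patients affected by the smoothing, and those in the band but in no cell, add $o_P(n^{3/4})|u|^2$. The prior term is of the same order.
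- Outside the band, only patients with $A_i\ne r_0(W_i)$ contribute. There are at most $\sqrt n\rho_2/(Kh)\le Cn^{3/4}/K$ of them.

The band contains at most $CKn^{3/4}$ patients with probability tending to one, and $M_1$ is positive definite. Hence, with probability tending to one,
$$\sigma^2\mathcal I_{uu}\preceq\tfrac13n^{3/4}M_{\hat\xi+C/K}. \tag{A.16}$$

For every $z>0$ and $\pi\in[0,1]$,
$$\pi(1-\pi)\le\frac{|y|\pi}z+\frac14\Big(1-\frac{|y|}z\Big)_+^2 .$$
The last term integrates to $z/6$. Integrating in $y$ and optimizing in $z$ gives $\hat\xi(w)^2\le6\int|y|\pi(w,y)\,dy$. Counting patients cell by cell gives
$$\iint|y|\,\pi\,dy\,d\nu\le\rho_1+C/K+o_P(1).$$
Consequently
$$\nu\big[(\hat\xi+C/K)^2\big]\le6\rho_1+C'/K+o_P(1), \tag{A.17}$$
with $C'$ independent of $K$.

*Step 5: Conclusion.* Combine (A.14)–(A.17) with the definition (3.1) of $\kappa$, noting that $3\sigma^4\kappa/4=\sigma^2\rho_*^2/q_{\max}$. For some $\alpha=C/K$, with probability tending to one,
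$$\frac{\operatorname{Var}(F(\theta)\mid\mathcal G)}{\sqrt n}\ge\frac{\sigma^2}{q_{\max}}\Big\{\frac{(\hat\rho-\alpha)_+^2}{\rho_2+\alpha}+\frac{\rho_*^2}{\rho_1+\alpha}\mathbf 1\{\hat\rho\le5\rho_*\}\Big\}.$$
Take $K$ so large that $3\alpha<\rho_*$. If $\hat\rho\le5\rho_*$, the Cauchy–Schwarz inequality bounds the braces below by $(\rho_*+\hat\rho-\alpha)^2/(\hat\rho+2\alpha)$. Otherwise they are at least $\hat\rho-3\alpha\ge4\rho_*$. In both cases the right side is at least
$$(1-3\alpha/\rho_*)^2\,\mathfrak d(\hat\rho+2\alpha), \tag{A.18}$$
which is a bounded random variable.

It remains to use the budget. At most $\#\{i:|q_0(W_i)|\le h\}+R_n(\theta_0)/h$ patients have $A_i\ne r_0(W_i)$. Therefore
$$R_n\ge\sum_i(r_0(W_i)-A_i)q_\theta(W_i)\ge\Big(1+v-\frac{C|u|}h\Big)R_n(\theta_0)-O_\prec(n^{3/8}),$$
and so $\mathbb E\hat\rho\le\rho+o(1)$. By (A.12), (A.18) and Jensen's inequality,
$$\liminf_n\frac{\mathbb ET^2}{\sqrt n}\ge(1-3\alpha/\rho_*)^2\,\mathfrak d(\rho+2\alpha).$$
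By (A.11) and Step 1, the same bound holds for both maximal risks. These do not depend on $K$, so we may let $K\to\infty$. $\square$

### A.3. The upper bound in Theorem 3.1, and Corollary 3.1

Fix $\rho'<\min(\rho,\rho_*)$. Take the linear ramp and $\mu=m_0$. Choose $\xi$ nearly optimal in (3.1). Choose $t$ concentrated near the maximizers of $|q_0|$, so that $E(tq_0^2)/E(t|q_0|)$ is close to $q_{\max}$. Scale these two functions so that, at $Q_0$,
$$\rho_1\equiv\frac{\nu(\xi^2)}6=\frac{\rho'\rho_*}{\rho'+\rho_*},\qquad \rho_2\equiv E(t|q_0|)=\frac{\rho'^2}{\rho'+\rho_*}.$$
Then $\varrho=\rho'$, and $\mathcal D$ is arbitrarily close to
$$\frac{\sigma^2}{q_{\max}}\Big(\frac{\rho'^2}{\rho_2}+\frac{\rho_*^2}{\rho_1}\Big)=\mathfrak d(\rho').$$
By Lemma B.1, $\varrho$ and $\mathcal D$ converge to their values at $Q_0$, uniformly over $\mathcal U_\eta$, as $\eta\downarrow0$. By Theorem 3.2, the budget is met for small $\eta$ and large $n$. Letting $\rho'\uparrow\min(\rho,\rho_*)$ proves the upper bound for both risks. $\square$

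For the corollary, fix $L$ and restrict the class in Theorem 3.2 to $L$-Lipschitz $m$. The parameters $(p,m,\theta,\sigma)$ then range over a set that is compact in the supremum norm. They are identified by the i.i.d. data of batch 1, so minimum distance estimators are uniformly consistent.

Let $\mu$ be the estimate of $m$, and let $(\xi,t)$ minimize the estimated $\mathcal D$ over the class, up to $o(1)$. By uniform continuity and Theorem 3.2,
$$\mathrm{Def}_n(Q)/\sqrt n\le\mathcal D_L(Q)+o(1)$$
uniformly, where $\mathcal D_L(Q)$ is the minimum of $\mathcal D$ over the class when $\mu=m$.

Let $L=L_n\to\infty$, with compact sets exhausting $\Theta$, slowly enough that the remainder still vanishes. Each $\mathcal D_L$ is continuous in $Q$, and $\mathcal D_L(Q_0)$ decreases to $\mathfrak d(\infty)$. This gives the upper bound, and Theorem 3.1 gives equality. $\square$

## Appendix B: Technical lemmas

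**LEMMA B.1.** *Under A1, for Lipschitz $f$, the map $\vartheta\mapsto\nu_\vartheta f$ is locally Lipschitz on $\Theta$, with constant $O(\|fp\|_1)$. The function $\vartheta\mapsto E(r_\vartheta q_\vartheta)$ has gradient $\Gamma$ and Hessian $H$. These are positively homogeneous of degrees $0$ and $-1$, and the kernel of $H(\vartheta)$ is $\mathbb R\vartheta$.*

*If $f(y,w)$ is bounded, vanishes for large $|y|$ and is Lipschitz in $w$ uniformly in $y$, then, locally uniformly in $\vartheta$,*
$$Ef\big(q_\vartheta(W)/h,W\big)=h\int\nu_\vartheta f(y,\cdot)\,dy+O(h^2). \tag{B.1}$$

*Proof.* Work near a fixed element of $\Theta$, in coordinates where $\vartheta_d>0$. The hyperplane $\{q_\vartheta=0\}$ is the graph of an affine function $k_\vartheta$, and
$$\nu_\vartheta f=\frac1{\vartheta_d}\int_{\mathcal K_\vartheta}(fp)(z,k_\vartheta(z))\,dz,\qquad \mathcal K_\vartheta\equiv\{z:(z,k_\vartheta(z))\in\mathcal W\}.$$
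Center the gauge of $\mathcal W$ at an interior point lying on the fixed hyperplane. Evaluated at $(z,k_\vartheta(z))$, the gauge is convex in $z$, locally Lipschitz in $\vartheta$, and at most $1/2$ at one common point $z$. Hence $\mathcal K_{\vartheta'}$ contains the image of $\mathcal K_\vartheta$ under the homothety about this point with ratio $1-C|\vartheta-\vartheta'|$, and conversely. This proves the Lipschitz property.

The gradient follows by dominated convergence. The Hessian follows by differentiating $\Gamma(\vartheta)=\int dz\int_{k_\vartheta(z)}^\infty xp\,dw_d$. Homogeneity is immediate, and the vectors $x$ on the boundary span $\vartheta^\perp$.

Finally, by Fubini's theorem, the left side of (B.1) equals $h\int\nu_{\vartheta-(hy,0)}f(y,\cdot)\,dy$. The Lipschitz property gives (B.1). $\square$

**LEMMA B.2.** *Let $(S_i,\mathbf z_i)_{i\le N}$ be i.i.d., with $ES_i=0$, and let $\mathbf z=\sum_i\mathbf z_i$. Let $\|f\|_*$ be the sum of $\sup|f|$, $\sup|\nabla f|$ and the Lipschitz constant of $\nabla f$. Then*
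$$\Big|E\Big[f(\mathbf z)\sum_iS_i\Big]\Big|\le N\|f\|_*\big\{|E(S_1\mathbf z_1)|+E(|S_1||\mathbf z_1|^2)\big\}.$$

*Proof.* In $E[S_if(\mathbf z)]$, expand $f$ to first order around $\mathbf z-\mathbf z_i$, which is independent of $(S_i,\mathbf z_i)$. The constant term has mean zero, the linear term factorizes, and the remainder is at most $\|f\|_*|S_i||\mathbf z_i|^2$. $\square$

**LEMMA B.3.** *Let $(v,u)\in\mathbb R\times\mathbb R^d$ be Gaussian with precision matrix $\mathcal I$, and let $F$ be convex and Lipschitz. Let $B\succeq0$ be the integral of the Gaussian density against the distributional Hessian of $F$. For every matrix $B'$ with $0\preceq B'\preceq B_{uu}$,*
$$\operatorname{Var}F\ge\frac{(E\,\partial_vF)^2}{\mathcal I_{vv}}+\frac12\operatorname{tr}\big[(B'\mathcal I_{uu}^{-1})^2\big].$$

*Proof.* Bessel's inequality for the Hermite polynomials of degrees one and two, followed by integration by parts, gives
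$$\operatorname{Var}F\ge(E\nabla F)^\top\mathcal I^{-1}(E\nabla F)+\tfrac12\operatorname{tr}\big[(B\mathcal I^{-1})^2\big].$$
In the first term use $\mathcal I^{-1}\succeq\operatorname{diag}(\mathcal I_{vv}^{-1},0)$, and in the second use $\mathcal I^{-1}\succeq\operatorname{diag}(0,\mathcal I_{uu}^{-1})$. The conclusion follows because $\operatorname{tr}[(B_1B_2)^2]$ is nondecreasing in each of two positive semidefinite matrices $B_1,B_2$. $\square$
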